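\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Num}{\mathcal N}
\newcommand{\Dist}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Sharp rates for quantum propagation of chaos]{Sharp entropy rates for quantum propagation of chaos and the quantum de Finetti theorem}
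\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{Primary: 82B10, Secondary: 81P17, 60G09, 82B20}
\keywords{Propagation of chaos, quantum de Finetti theorem, relative entropy, pair correlations, transverse-field Curie--Weiss model.}

\begin{abstract}
We study the distance, in quantum relative entropy, from a block of $2\le k=o(N)$ out of $N$ quantum spins of fixed finite dimension $d$ to the mixtures of product states. For every permutation-invariant state this distance is $O((k/N)^2\log(N/k))$. Its maximum over bosonic states is asymptotic to
\[
\frac{d-1}{4}\,\frac{k(k-1)}{N^2}\,\log\frac Nk .
\]
The logarithm is absent for classical spins. It occurs in the paramagnetic ground state of the transverse-field Curie--Weiss model, for which we find the exact constant.

For Gibbs states of two-body mean-field Hamiltonians at any fixed positive temperature, critical or not, the distance is $O(k^2/N^2)$. If the free energy has a unique non-degenerate minimizer, one product state achieves this rate, and we compute the coefficient of $k(k-1)/N^2$ from the pair correlations.
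\end{abstract}

\maketitle

\section{Introduction and main results}

In a mean-field system of $N$ particles, a small block of $k$ particles is nearly independent, or nearly a mixture of independent systems. For classical particles the size of the error in relative entropy is well understood. Ben Arous and Zeitouni \cite{BZ} obtained the bound $O(k/N)$ for Gibbs measures whose free energy has a unique non-degenerate minimizer. Lacker \cite{Lacker} found that the true order is $k^2/N^2$ for continuous models at high temperature; see \cite{Zhang} for R\'enyi divergences. On a set with $d$ elements, Stam's inequality \cite{Stam,GJK} places the $k$-marginal of every exchangeable law within relative entropy
\begin{equation}\label{eq:stam}
\frac{(d-1)k(k-1)}{2(N-1)(N-k+1)}
\end{equation}
of a mixture of product measures. Recently, Jalowy, L\"owe and Terveer \cite{JLT} computed the exact asymptotics for the Curie--Weiss model. Their proof has two steps: pairs of spins dominate the chi-square divergence, and the entropy is asymptotically half of that divergence.

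We ask what remains of this picture for quantum spins. Here the qualitative theory goes back to \cite{Stormer,FSV,RW}, and the finite quantum de Finetti theorem \cite{CKMR} gives an error of order $k/N$ in trace norm. A trace-norm estimate does not give a quadratic entropy estimate, since Pinsker's inequality points in the other direction.

We show that the quadratic rate fails in general, by exactly one logarithm, and that it holds for mean-field Gibbs states at every fixed positive temperature. Pairs dominate in both situations. What changes is the passage from chi-square divergence to entropy.

\subsection{The model}
Fix $d\ge2$. A state is a positive semidefinite matrix of trace one. A state $\Gamma_N$ on $(\Cx^d)^{\otimes N}$ is \emph{symmetric} if it commutes with all permutations of the factors. It is \emph{bosonic} if it is supported on the space $\mathrm{Sym}^N(\Cx^d)$ of symmetric tensors. We write $\Gamma_N^{(k)}$ for its marginal on $k$ factors. The relative entropy is
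\[
\KL(\Gamma\mid\sigma):=\tr\Gamma(\log\Gamma-\log\sigma),
\]
and the distance to mixtures of product states is
\begin{equation}\label{eq:dist}
\Dist_k(\Gamma_N):=\inf_\pi\KL\Big(\Gamma_N^{(k)}\Bigm|\int\tau^{\otimes k}\,\pi(d\tau)\Big),
\end{equation}
where $\pi$ runs over the probability measures on the states $\tau$ of $\Cx^d$. For an invertible state $\sigma$ with eigenvalues $p_i$, the Hessian of $\KL(\cdot\mid\sigma)$ at $\sigma$ is the Bogoliubov--Kubo--Mori form
\begin{equation}\label{eq:bkm}
\|\Delta\|_\sigma^2:=\sum_{i,j}\frac{\log p_i-\log p_j}{p_i-p_j}\,|\Delta_{ij}|^2 .
\end{equation}
The entries are taken in an eigenbasis of $\sigma$, and the quotient means $1/p_i$ if $p_i=p_j$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$.

Let $U$ be a Hermitian matrix on $\Cx^d$, and let $V$ be a Hermitian matrix on $\Cx^d\otimes\Cx^d$ that commutes with the exchange of the factors. For $0<\beta<\infty$, the mean-field Hamiltonian and its Gibbs state are
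\begin{equation}\label{eq:gibbs}
\Ham_N:=\sum_{i=1}^NU^{(i)}+\frac1{N-1}\sum_{i<j}V^{(ij)},
\qquad
\Gamma_{N,\beta}:=\frac{e^{-\beta\Ham_N}}{\tr e^{-\beta\Ham_N}} .
\end{equation}
Superscripts indicate the spins on which a matrix acts. The energy and the free energy of a one-spin state $\tau$ are
\[
\mathcal E(\tau):=\tr U\tau+\tfrac12\tr V\tau^{\otimes2},
\qquad
F(\tau):=\beta\mathcal E(\tau)+\tr\tau\log\tau ,
\]
and $F_*:=\min F$. Every minimizer is invertible, because $x\log x$ has slope $-\infty$ at zero.

Our main example is the Curie--Weiss model in a transverse field $h>0$, also known as the Lipkin--Meshkov--Glick model. With the Pauli matrices $X,Y,Z$, it is given by
\begin{equation}\label{eq:cw}
d=2,\qquad U=-hZ,\qquad V=-X\otimes X .
\end{equation}

\subsection{Main results}
The first theorem is a quantum counterpart of \eqref{eq:stam}. It involves no Hamiltonian, so it covers all states \eqref{eq:gibbs} uniformly in $U$, $V$ and $\beta$.

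\begin{theorem}\label{thm:universal}
Let $\Gamma_N$ be symmetric. Put $D=d$ if it is bosonic and $D=d^2$ otherwise. For $2\le k\le N/(15D)$, let
\begin{equation}\label{eq:eps}
\eps^2:=\binom k2\frac{D-1}{(N-1)^2}+810\,\frac{D^2k^3}{N^3}\le55\,\frac{Dk^2}{N^2}.
\end{equation}
There is a mixture $\sigma=\int\tau^{\otimes k}\pi(d\tau)$ such that
\begin{equation}\label{eq:universal}
\KL\big(\Gamma_N^{(k)}\mid\sigma\big)\le\frac{\eps^2}2\log\frac{15}\eps .
\end{equation}
For every measurement on the $k$ spins, the chi-square divergence of the outcome law under $\Gamma_N^{(k)}$ from that under $\sigma$ is at most $\eps^2$.

The leading constant is optimal for bosonic states: for fixed $d$ and $2\le k=o(N)$,
\begin{equation}\label{eq:optimal}
\sup_{\Gamma_N\text{ bosonic}}\Dist_k(\Gamma_N)
=\Big(\frac{d-1}4+o(1)\Big)\frac{k(k-1)}{N^2}\log\frac Nk .
\end{equation}
\end{theorem}

The supremum over all symmetric states therefore has the same order. Its constant lies between $(d-1)/4$ and $(d^2-1)/4$, and we do not determine it. The logarithm already occurs in the model \eqref{eq:cw}.

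\begin{theorem}\label{thm:ground}
Let $h>1$, and let $\Gamma_{N,\infty}$ be the ground state of the model \eqref{eq:cw}. For $2\le k=o(N)$,
\[
\Dist_k(\Gamma_{N,\infty})
=\bigg(\frac{\big(1-\sqrt{1-1/h}\big)^2}4+o(1)\bigg)\frac{k(k-1)}{N^2}\log\frac Nk .
\]
\end{theorem}

As $h$ decreases to the quantum critical point $h=1$, the coefficient tends to the extremal value $1/4$ in \eqref{eq:optimal}. The number $1-\sqrt{1-1/h}$ is known as the rescaled concurrence of two spins \cite{DV}, so the coefficient measures the entanglement of a pair.

At positive temperature the logarithm disappears. No assumption on the minimizers of $F$ is needed for this.

\begin{theorem}\label{thm:positive}
For all $U$, $V$ and $0<\beta<\infty$ there are $c,C>0$ such that
\[
\Dist_k(\Gamma_{N,\beta})\le C\frac{k^2}{N^2},\qquad 1\le k\le cN .
\]
\end{theorem}

Suppose now that $F$ has a unique minimizer $\rho$. Choose a basis $a_1,\dots,a_r$, with $r=d^2-1$, of the Hermitian matrices $a$ with $\tr\rho a=0$. The numbers $x_\alpha=\tr\tau a_\alpha$ are coordinates on the states, and $\tau=\rho+\sum_\alpha x_\alpha b_\alpha$ with traceless Hermitian matrices $b_\alpha$. Let $\mathsf F$ be the Hessian of $F$ at $\rho$ in these coordinates. We call $\rho$ \emph{non-degenerate} if $\mathsf F$ is positive definite. In that case, put
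\[
\mathsf J_{\alpha\gamma}:=\tr\rho[a_\alpha,a_\gamma],\qquad
\psi(\omega):=\frac\omega2\coth\frac\omega2,\qquad
\Sigma:=\psi(\mathsf{JF})\,\mathsf F^{-1},
\]
with $\psi(0)=1$. This is well defined because $\mathsf{JF}$ is similar to the Hermitian matrix $\mathsf F^{1/2}\mathsf J\mathsf F^{1/2}$. The limiting pair correlation is
\begin{equation}\label{eq:Q}
Q:=\sum_{\alpha,\gamma}\big(\Sigma_{\alpha\gamma}-\re\tr\rho a_\alpha a_\gamma\big)\,b_\alpha\otimes b_\gamma .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $0<\beta<\infty$, and assume that $F$ has a unique minimizer $\rho$, which is non-degenerate. Then $\KL(\Gamma_{N,\beta}^{(1)}\mid\rho)=O(N^{-2})$, and for $k=o(N)$,
\[
\KL\big(\Gamma_{N,\beta}^{(k)}\mid\rho^{\otimes k}\big)
=k\KL\big(\Gamma_{N,\beta}^{(1)}\mid\rho\big)
+\frac{\|Q\|_{\rho\otimes\rho}^2}4\,\frac{k(k-1)}{N^2}+o\Big(\frac{k^2}{N^2}\Big).
\]
Moreover, $Q\ne0$ unless $V$ has the non-interacting form $v\otimes1+1\otimes v$.
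\end{theorem}

For the model \eqref{eq:cw}, the theorem applies throughout the paramagnetic phase $\mu:=\tanh\beta h<h$. With $\vartheta=\beta\sqrt{h(h-\mu)}$ and
\[
q_x=\frac{\mu\,\vartheta\coth\vartheta}{\beta(h-\mu)}-1,\qquad
q_y=\frac{\mu\,\vartheta\coth\vartheta}{\beta h}-1,
\]
the coefficient is
\begin{equation}\label{eq:cw-constant}
\frac{\|Q\|_{\rho\otimes\rho}^2}4
=\frac{\beta h}{8\mu}(q_x-q_y)^2+\frac{(q_x+q_y)^2}{8(1-\mu^2)} .
\end{equation}
For $\beta<1$ and $h\downarrow0$ it tends to $\beta^2/(4(1-\beta)^2)$, the constant of \cite[Theorem~1.1]{JLT}.

\begin{remark}[Related literature]
The dependence on the dimension in the trace-norm de Finetti theorem was improved by Jeronimo, Wu and Xu \cite{JWX}, to the optimal order $\sqrt d/N$ for two bosons, with corresponding bounds for larger blocks. They evaluate an extremal eigenvector at the product vector with which it has the largest overlap. Lemmas~\ref{lem:representation} and~\ref{lem:chi} adapt this idea, and we include their proofs. De Finetti theorems for restricted classes of measurements are given in \cite{BH}.

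For quantum mean-field dynamics, \cite{PPS} estimates correlations in trace norm, and \cite{GLW,AC} estimate the relative entropy of the whole system. Passing from the whole system to a block by superadditivity gains only the factor $k/N$. The mutual information between macroscopic blocks in the model \eqref{eq:cw} is studied in \cite{Wilms}, numerically and, in the classical limit, analytically. The matrix $\Sigma$ is the covariance predicted by the random phase approximation. We know of no earlier result that gives the sharp rate in quantum relative entropy, either for symmetric states or for mean-field Gibbs states.
\end{remark}

\subsection{Proof ideas}
All entropy estimates start from Frenkel's formula \cite{Frenkel}. It expresses $\KL(\sigma+\Delta\mid\sigma)$ as an integral of the functions
\[
\phi_\pm(s)=\tr(\pm\Delta-s\sigma)_+,\qquad s>0 .
\]
Let $t=k/N$. In each of our settings $\phi_\pm(0)=O(t)$, so the range $s\le t$ contributes $O(t^2)$. The regimes differ in how $\phi_\pm$ decays for $s\gg t$.

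For a general bosonic state, we write $\Delta$ as an average of operators $\re\kb{\chi}{u^{\otimes k}}$. The vector $\chi$ has norm $O(t)$ and consists, to leading order, of pairs of spins excited out of the state $u$. This gives $\phi_\pm(s)=O(t^2/s)$, and integration produces the logarithm (Section~\ref{sec:universal}). In a squeezed state, no mixture of product states can match both the number of excitations and the pair amplitude. The tail $t^2/s$ is then present for every mixture that is close in entropy (Section~\ref{sec:ground}).

At positive temperature the one-spin states are invertible. As in \cite{JLT}, we expand in correlations and bound a fourth moment of the likelihood ratio, which makes $\phi_\pm$ decay faster. This requires Gaussian concentration of one-spin averages. In Section~\ref{sec:positive} we obtain it by measuring half of the spins. In Section~\ref{sec:exact} we prove it for the Gibbs state itself and compute the pair correlation.

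\section{The common core: entropy and positive parts}\label{sec:core}

For Hermitian $B$ we have $\tr B_+=\max\{\tr EB:0\le E\le1\}$, so $B\mapsto\tr B_+$ is monotone and subadditive. Let $\Gamma$ and $\sigma$ be states, and put
\[
\Delta:=\Gamma-\sigma,\qquad\phi_\pm(s):=\tr(\pm\Delta-s\sigma)_+ .
\]
Frenkel's formula \cite{Frenkel}, in the form given in \cite{HT}, is
\[
\KL(\Gamma\mid\sigma)=\int_1^\infty\Big(\frac{\tr(\Gamma-y\sigma)_+}{y}+\frac{\tr(\sigma-y\Gamma)_+}{y^2}\Big)dy .
\]
Substituting $y=1+s$ in the first term and $y=1/(1-s)$ in the second gives
\begin{equation}\label{eq:frenkel}
\KL(\Gamma\mid\sigma)=\int_0^\infty\frac{\phi_+(s)}{1+s}\,ds+\int_0^1\frac{\phi_-(s)}{1-s}\,ds .
\end{equation}
The functions $\phi_\pm$ are convex and non-increasing, with $\phi_\pm(0)=\frac12\|\Delta\|_1$ and $\phi_-(1)=0$. Hence both integrands in \eqref{eq:frenkel} are non-increasing.

The first lemma takes the place of the Taylor expansion used in \cite{JLT}.

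\begin{lemma}\label{lem:quadratic}
Let $\sigma$ be invertible and $f:=\sigma^{-1/2}\Delta\sigma^{-1/2}$. Then
\[
\KL(\Gamma\mid\sigma)\le\tr\sigma f^2
\qquad\text{and}\qquad
\Big|\KL(\Gamma\mid\sigma)-\tfrac12\|\Delta\|_\sigma^2\Big|\le\tfrac12\tr\sigma|f|^3 .
\]
\end{lemma}

\begin{proof}
We have $f\ge-1$ and $\pm\Delta-s\sigma\le\sigma^{1/2}(\pm f-s)_+\sigma^{1/2}$, so
\begin{equation}\label{eq:phi-f}
\phi_\pm(s)\le\tr\sigma(\pm f-s)_+ .
\end{equation}
Inserting this in \eqref{eq:frenkel} gives
$\KL(\Gamma\mid\sigma)\le\tr\sigma[(1+f)\log(1+f)-f]\le\tr\sigma f^2$.

Replacing $\Delta$ by $\eta\Delta$ replaces $\phi_\pm(s)$ by $\eta\phi_\pm(s/\eta)$. Dividing \eqref{eq:frenkel} by $\eta^2$ and letting $\eta\downarrow0$ gives $\frac12\|\Delta\|_\sigma^2=\int_0^\infty(\phi_++\phi_-)\,ds$; see also \cite{HT}. Therefore
\[
\KL(\Gamma\mid\sigma)-\tfrac12\|\Delta\|_\sigma^2
=\int_0^1\frac{s\,\phi_-(s)}{1-s}\,ds-\int_0^\infty\frac{s\,\phi_+(s)}{1+s}\,ds .
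\]
Now use \eqref{eq:phi-f}, together with $\int_0^xs(x-s)\,ds=x^3/6$ for $x\ge0$ and $\int_0^x\frac{s(x-s)}{1-s}\,ds\le x^3/2$ for $0\le x\le1$.
\end{proof}

The second lemma needs no invertibility and loses a logarithm.

\begin{lemma}\label{lem:log}
Let $0<\eps\le1$. Suppose that there is $R\ge0$ with $\tr R\le\eps^2$ and
\begin{equation}\label{eq:order}
\pm\Delta\le s\sigma+\frac R{4s}\qquad\text{for all }s>0 .
\end{equation}
Then $\phi_\pm(s)\le\eps^2/(4s)$ and $\|\Delta\|_1\le\eps$. Every measurement gives chi-square divergence at most $\eps^2$, and
\[
\KL(\Gamma\mid\sigma)\le\frac{\eps^2}2\log\frac{15}\eps .
\]
\end{lemma}

\begin{proof}
The bound on $\phi_\pm$ is immediate. Let $E_y\ge0$ with $\sum_yE_y=1$. Testing \eqref{eq:order} against $E_y$ and optimizing in $s$ gives $(\tr E_y\Delta)^2\le\tr E_y\sigma\,\tr E_yR$. So the chi-square divergence is at most $\tr R$. Measuring the sign of $\Delta$ and using Cauchy--Schwarz gives $\|\Delta\|_1\le\eps$.

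Both integrands in \eqref{eq:frenkel} are at most $\eps/2$, so the range $s\le\eps/2$ contributes at most $\eps^2/2$ in total. The range $s\ge1/2$ contributes at most $\phi_-(1/2)\le\eps^2/2$ to the second integral. What remains is at most
\[
\frac{\eps^2}4\Big(\int_{\eps/2}^\infty\frac{ds}{s(1+s)}+\int_{\eps/2}^{1/2}\frac{ds}{s(1-s)}\Big)
=\frac{\eps^2}4\log\Big(\frac4{\eps^2}-1\Big).
\]
The sum is at most $\frac{\eps^2}2\log(2e^2/\eps)$, and $2e^2<15$.
\end{proof}

\section{Arbitrary symmetric states}\label{sec:universal}

Write $\re B=\frac12(B+B^*)$. Let $\mathcal X$ be the set of pairs $(u,\Psi)$, with $u\in\Cx^D$ a unit vector and $\Psi\in\mathrm{Sym}^N(\Cx^D)$, such that
\[
\langle u^{\otimes N},\Psi\rangle=1
\qquad\text{and}\qquad
|\langle v^{\otimes N},\Psi\rangle|\le1\quad\text{for all unit vectors }v .
\]
This set is compact, since the vectors $v^{\otimes N}$ span $\mathrm{Sym}^N(\Cx^D)$.

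\begin{lemma}\label{lem:representation}
Every state $\Gamma_N$ on $\mathrm{Sym}^N(\Cx^D)$ is a finite convex combination of operators $\re\kb{\Psi}{u^{\otimes N}}$ with $(u,\Psi)\in\mathcal X$.
\end{lemma}

\begin{proof}
The convex hull of these operators is compact. If it did not contain $\Gamma_N$, there would be a Hermitian $B$ on $\mathrm{Sym}^N(\Cx^D)$ with
\[
\tr B\Gamma_N>\re\langle u^{\otimes N},B\Psi\rangle\qquad\text{for all }(u,\Psi)\in\mathcal X .
\]
Take an eigenvector $\Psi$ for the largest eigenvalue of $B$ and a unit vector $u$ that maximizes $|\langle u^{\otimes N},\Psi\rangle|$. After multiplying $\Psi$ by a scalar we have $(u,\Psi)\in\mathcal X$. The right-hand side is then the largest eigenvalue of $B$, a contradiction.
\end{proof}

For $(u,\Psi)\in\mathcal X$, contract the last $N-k$ factors of $\Psi$ with $u$, and write the result as $u^{\otimes k}+\chi$.

\begin{lemma}\label{lem:chi}
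If $2\le k\le N/(15D)$, then $\|\chi\|\le\eps$, with $\eps$ as in \eqref{eq:eps}.
\end{lemma}

\begin{proof}
Let $T_m\in\mathrm{Sym}^m(u^\perp)$ be obtained from $\Psi$ by contracting $N-m$ factors with $u$ and projecting the others onto $u^\perp$. Splitting each of the $k$ factors as $\Cx u\oplus u^\perp$ gives
\[
\|\chi\|^2=\sum_{m=1}^k\binom km\|T_m\|^2 .
\]
For a unit vector $v\perp u$ and $z\in\Cx$,
\[
\Big|1+\sum_{m=1}^N\binom Nm z^m\langle v^{\otimes m},T_m\rangle\Big|
=\big|\langle(u+\bar zv)^{\otimes N},\Psi\rangle\big|\le(1+|z|^2)^{N/2}.
\]
Expanding at $z=0$ shows that $T_1=0$ and $|\langle v^{\otimes2},T_2\rangle|\le1/(N-1)$. Cauchy's estimate on the circle $|z|^2=m/N$, together with $\binom Nm\ge(N/m)^m$, gives
\[
|\langle v^{\otimes m},T_m\rangle|\le(em/N)^{m/2}.
\]
By Banach's theorem \cite{Banach}, a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal. These bounds therefore hold with any product of unit vectors of $u^\perp$ in place of $v^{\otimes m}$. Summing over an orthonormal basis in $m-1$ of the factors, we obtain
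\[
\|T_2\|^2\le\frac{D-1}{(N-1)^2},\qquad
\|T_m\|^2\le D^{m-1}\Big(\frac{em}N\Big)^m .
\]
Since $\binom km\le(ek/m)^m$ and $e^2Dk/N\le1/2$, the terms with $m\ge3$ contribute at most $2e^6D^2k^3/N^3$. Finally, $2e^6<810$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}, upper bounds]
Let $\Gamma_N$ be bosonic. Taking the partial trace in Lemma~\ref{lem:representation} gives weights $w_j$ with
\[
\Gamma_N^{(k)}=\sigma+\sum_jw_j\re\kb{\chi_j}{u_j^{\otimes k}},
\qquad
\sigma:=\sum_jw_j\kb{u_j}{u_j}^{\otimes k}.
\]
For any vectors $\chi,\xi$ and $s>0$,
\begin{equation}\label{eq:amgm}
\pm\re\kb\chi\xi\le s\kb\xi\xi+\frac1{4s}\kb\chi\chi .
\end{equation}
Thus \eqref{eq:order} holds with $R=\sum_jw_j\kb{\chi_j}{\chi_j}$, and $\tr R\le\eps^2<1$ by Lemma~\ref{lem:chi}.

A general symmetric state is the marginal of a pure bosonic state on $(\Cx^d\otimes\Cx^d)^{\otimes N}$, namely the vectorization of $\Gamma_N^{1/2}$; see \cite{CKMR}. Apply the above to this state and trace out the auxiliary factors. This preserves \eqref{eq:order} and maps mixtures of product states to mixtures of product states.

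In both cases Lemma~\ref{lem:log} gives \eqref{eq:universal} and the chi-square bound. The upper bound in \eqref{eq:optimal} follows by inserting \eqref{eq:eps}. The lower bound is proved in the next section.
\end{proof}

\section{Squeezed states and zero temperature}\label{sec:ground}

Let $e_0,\dots,e_{d-1}$ be the standard basis of $\Cx^d$, and let $\Num=\sum_i(1-\kb{e_0}{e_0})^{(i)}$ be the number of excited spins. The real orthogonal group $O(d-1)$ acts on the span of $e_1,\dots,e_{d-1}$, fixes $e_0$, and acts on tensor powers factor by factor.

\begin{proposition}\label{prop:squeezed}
Let $\Gamma_N$ be bosonic states that are invariant under $O(d-1)$. Assume that $\tr\Gamma_N\Num^4$ is bounded and that
\[
\tr\Gamma_N\Num\to(d-1)n,\qquad
N\big\langle e_1\otimes e_1,\Gamma_N^{(2)}e_0\otimes e_0\big\rangle\to p
\]
with real numbers $p>n$. Then, for $2\le k=o(N)$,
\[
\Dist_k(\Gamma_N)=\big((d-1)(p-n)^2+o(1)\big)\frac{k(k-1)}{N^2}\log\frac Nk .
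\]
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma_N^{(k)}$ and
\[
t=\frac kN,\qquad L=\log\frac1t,\qquad
\ell=\frac1N\Big((d-1)\binom k2\Big)^{1/2},\qquad b=(p-n)\ell .
\]
Then $b\asymp t$, and we must show that $\Dist_k(\Gamma_N)\sim2b^2L$. Let $P_j$ and $P_{\ge j}$ be the projections of $(\Cx^d)^{\otimes k}$ onto exactly $j$ and at least $j$ excited spins. Let $\Omega=e_0^{\otimes k}$. Let $\zeta$ be the normalized sum of the $(d-1)\binom k2$ basis tensors that have two factors equal to the same $e_\alpha$, $\alpha\ge1$, and all others equal to $e_0$.

\emph{Structure of the marginal.}
By symmetry, the number of excitations in the block is obtained from $\Num$ by sampling without replacement. Its $j$-th factorial moment is therefore $O(t^j)$ for $j\le4$. Hence
\begin{equation}\label{eq:sectors}
\tr P_{\ge j}\Gamma=O(t^j)\quad(j\le4),\qquad
\tr P_1\Gamma=t\tr\Gamma_N\Num+O(t^2).
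\end{equation}
Invariance under $-1\in O(d-1)$ gives $P_i\Gamma P_j=0$ for odd $i+j$. For any projections $P,P'$ we have $\|P\Gamma P'\|_1^2\le\tr P\Gamma\,\tr P'\Gamma$. It follows that, in trace norm,
\begin{equation}\label{eq:blocks}
\Gamma=P_0\Gamma P_0+P_1\Gamma P_1+2\re P_2\Gamma P_0+O(t^2).
\end{equation}
By invariance, $P_1\Gamma P_1$ is a multiple of the projection onto the symmetric tensors with one excitation, and $P_2\Gamma\Omega$ is a multiple of $\zeta$.

To find this multiple, compare $\langle e_1^{\otimes2}\otimes e_0^{\otimes(k-2)},\Gamma\Omega\rangle$ with $\langle e_1^{\otimes2},\Gamma_N^{(2)}e_0^{\otimes2}\rangle$. They differ by the contribution in which one of the other $k-2$ spins is excited. By Cauchy--Schwarz, this contribution is at most $C(k/N^3)^{1/2}(k/N)^{1/2}=o(1/N)$. Thus
\begin{equation}\label{eq:amplitude}
P_2\Gamma\Omega=(p+o(1))\,\ell\,\zeta .
\end{equation}

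\emph{Lower bound.}
By \eqref{eq:universal}, it suffices to consider mixtures $\sigma$ with $\KL(\Gamma\mid\sigma)\le Ct^2L$. For every projection $P$, data processing and the Hellinger bound on relative entropy give
\[
\big|(\tr P\sigma)^{1/2}-(\tr P\Gamma)^{1/2}\big|\le\KL(\Gamma\mid\sigma)^{1/2}.
\]
So \eqref{eq:sectors} forces $\tr P_1\sigma=((d-1)n+o(1))t$ and $\tr P_{\ge2}\sigma=O(t^2L)$. Every one-spin state $\tau$ satisfies $\sum_{\alpha\ge1}|\tau_{\alpha0}|^2\le\tau_{00}(1-\tau_{00})$, and therefore
\[
|\langle\zeta,\tau^{\otimes k}\Omega\rangle|
\le\frac{N\ell}{d-1}\,\tau_{00}^{k-1}(1-\tau_{00})
=\frac{\ell}{(d-1)t}\tr P_1\tau^{\otimes k}.
\]
Averaging gives $|\langle\zeta,\sigma\Omega\rangle|\le(n+o(1))\ell$. With \eqref{eq:amplitude}, we conclude that $\Delta=\Gamma-\sigma$ satisfies
\[
\re\langle\zeta,\Delta\Omega\rangle\ge(1-o(1))b,\qquad
\langle\zeta,\Delta\zeta\rangle=O(t^2L),\qquad
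\langle\Omega,\Delta\Omega\rangle=O(t).
\]
For $tL\le s\le L^{-2}$, let $\xi=\zeta\pm(b/s)\Omega$. Uniformly in this range, $\|\xi\|=1+o(1)$ and
\begin{align*}
\langle\xi,(\pm\Delta-s\sigma)\xi\rangle
&\ge(2-o(1))\frac{b^2}s-Ct^2L-Ct\frac{b^2}{s^2}-s\Big(\frac bs+Ct\sqrt L\Big)^2\\
&=(1-o(1))\frac{b^2}s .
\end{align*}
Hence $\phi_\pm(s)\ge(1-o(1))b^2/s$ there, and \eqref{eq:frenkel} gives $\KL(\Gamma\mid\sigma)\ge(2-o(1))b^2L$.

\emph{Upper bound.}
Let $y=N^{-1}\tr\Gamma_N\Num$, and let $u$ be uniformly distributed on the $2(d-1)$ vectors $\sqrt{1-y}\,e_0\pm\sqrt y\,e_\alpha$. Put $\sigma_1=\E\kb uu^{\otimes k}$. A direct computation shows that \eqref{eq:sectors} and \eqref{eq:blocks} hold with $\sigma_1$ in place of $\Gamma$. It also shows that $P_1\sigma_1P_1$ is a multiple of the same projection as $P_1\Gamma P_1$, and that $P_2\sigma_1\Omega=(n+o(1))\ell\zeta$. The vector $\bar u=\E u^{\otimes k}$ satisfies $\|\bar u-\Omega\|=O(t)$ and $\sigma_1\ge\kb{\bar u}{\bar u}$. Therefore
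\[
\Gamma-\sigma_1=2\re\kb{b'\zeta}{\bar u}+O(t^2)
\]
in trace norm, with $b'\sim b$. By \eqref{eq:amgm}, the pair $(\Gamma,\sigma_1)$ has $\phi_\pm(s)\le|b'|^2/s+Ct^2$.

To control large $s$, let $\sigma_0$ be the mixture from Section~\ref{sec:universal}, for which $\phi_\pm(s)\le Ct^2/s$. Fix $\eta\in(0,1)$ and put $\sigma=(1-\eta)\sigma_1+\eta\sigma_0$. By subadditivity, the pair $(\Gamma,\sigma)$ has
\[
\phi_\pm(0)\le Ct,\qquad\phi_\pm(s)\le\frac{|b'|^2+C\eta t^2}s+Ct^2 .
\]
Since $\Gamma-(1+s)\sigma\le\Gamma-\eta s\sigma_0$, it also has $\phi_+(s)\le Ct^2/(\eta s)$ for $s\ge2/\eta$. The integrands in \eqref{eq:frenkel} are non-increasing, so the ranges $s\le t$ and $s\ge1/2$ contribute $O_\eta(t^2)$. We obtain
\[
\KL(\Gamma\mid\sigma)\le2(|b'|^2+C\eta t^2)L+O_\eta(t^2).
\]
As $\eta$ is arbitrary, the proof is complete.
\end{proof}

We identify $\mathrm{Sym}^N(\Cx^d)$, through the occupation numbers of $e_1,\dots,e_{d-1}$, with the subspace $\{\Num\le N\}$ of the bosonic Fock space with annihilation operators $c_1,\dots,c_{d-1}$. Then
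\[
N\big\langle e_1\otimes e_1,\Gamma_N^{(2)}e_0\otimes e_0\big\rangle
=\frac1{N-1}\tr\Big(\Gamma_N\sqrt{(N-\Num)(N-\Num-1)}\;c_1^2\Big).
\]
Suppose that invariant unit vectors $\Psi_N$ converge in Fock space and that all moments of $\Num$ stay bounded. The limits in Proposition~\ref{prop:squeezed} are then $n=\langle c_1^*c_1\rangle$ and $p=\langle c_1^2\rangle$, evaluated in the limiting vector.

\begin{proof}[Proof of the lower bound in \eqref{eq:optimal}]
For $0<\theta<1$, apply $\exp(\frac\theta2\sum_\alpha c_\alpha^{*2})$ to the vacuum, truncate to $\{\Num\le N\}$ and normalize. The limit is a squeezed vacuum with $n=\theta^2/(1-\theta^2)$ and $p=\theta/(1-\theta^2)$. Proposition~\ref{prop:squeezed} applies with $p-n=\theta/(1+\theta)$, which tends to $1/2$ as $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
We use the Bogoliubov approximation; see \cite{LNSS} for the general theory. In the product eigenbasis of $X$, the matrix $\Ham_N$ is irreducible and has non-positive off-diagonal entries. Its ground state $\Psi_N$ is thus unique, bosonic and invariant under $Z^{\otimes N}=(-1)^{\Num}$. On the symmetric tensors, $\Ham_N$ equals, up to a constant,
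\[
\widetilde\Ham_N=2h\Num-\frac N{2(N-1)}(\tilde c+\tilde c^*)^2,
\qquad\tilde c=\sqrt{1-\Num/N}\;c_1 .
\]
Its lowest eigenvalue $E_N$ is non-positive. Since $(\tilde c+\tilde c^*)^2\le4\Num+2$ and $h>1$, we have $\widetilde\Ham_N\ge\delta\Num-C$ for some $\delta>0$ and all large $N$.

In the eigenbasis of $\Num$, the entries $(\widetilde\Ham_N)_{ij}$ are $O(i+1)$ and vanish for $|i-j|>2$. For $g(j)=(j+1)^{m/2}$, the eigenvalue equation gives
\[
\big\langle g(\Num)\Psi_N,(\widetilde\Ham_N-E_N)g(\Num)\Psi_N\big\rangle
=-\frac12\sum_{i,j}(g(i)-g(j))^2(\widetilde\Ham_N)_{ij}\overline{\Psi_N(i)}\Psi_N(j).
\]
Hence $\langle(\Num+1)^{m+1}\rangle\le C_m\langle(\Num+1)^m\rangle$ in $\Psi_N$, and all moments of $\Num$ are bounded.

The sequence $\Psi_N$ is therefore relatively compact, and energies converge along convergent subsequences. Using finitely supported trial vectors, we see that every limit point is a ground state of
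\[
2hc_1^*c_1-\tfrac12(c_1+c_1^*)^2=(h-1)\hat x^2+h\hat p^2-h,
\qquad c_1=\frac{\hat x+i\hat p}{\sqrt2}.
\]
This oscillator has a unique ground state. In it, $\langle c_1^2\rangle$ is real and
\[
\tfrac12+n-p=\langle\hat p^2\rangle=\tfrac12\sqrt{1-1/h}.
\]
Proposition~\ref{prop:squeezed} now gives the result.
\end{proof}

\section{Positive temperature}\label{sec:positive}

Let $\Gamma_N$ be symmetric and let $\rho$ be a one-spin state. The correlation operator $\Theta_m$ is obtained from $\Gamma_N^{(m)}$ by applying $B\mapsto B-(\tr B)\rho$ to each factor. Its partial trace over any factor vanishes, and
\begin{equation}\label{eq:expansion}
\Gamma_N^{(k)}-\rho^{\otimes k}=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\Delta_S,
\end{equation}
where $\Delta_S$ equals $\Theta_{|S|}$ on the spins in $S$ and $\rho$ on each of the others. The next proposition is a quantum version of the pair-correlation criterion in \cite[Section~2]{JLT}.

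\begin{proposition}\label{prop:pairs}
Suppose that, for some $K\ge1$ and $C_0>0$,
\begin{equation}\label{eq:subgaussian}
\tr\Gamma_N(e^a)^{\otimes N}\le Ke^{C_0N\|a\|^2}
\quad\text{for all Hermitian $a$ with }\tr\rho a=0 .
\end{equation}
Then, with $C$ depending only on $d$ and $C_0$,
\begin{equation}\label{eq:theta}
\|\Theta_m\|_1\le K(Cm/N)^{m/2},\qquad1\le m\le N .
\end{equation}
Suppose also that $\rho\ge\lambda>0$, and put $\eta=\sqrt k\,\|\Theta_1\|_1+Kk/N$. There are $c,C>0$, depending only on $d$, $C_0$ and $\lambda$, such that for $k\le cN$ we have $\KL(\Gamma_N^{(k)}\mid\rho^{\otimes k})\le C\eta^2$ and
\[
\Big|\KL\big(\Gamma_N^{(k)}\mid\rho^{\otimes k}\big)-\frac k2\|\Theta_1\|_\rho^2-\frac12\binom k2\|\Theta_2\|_{\rho\otimes\rho}^2\Big|\le C\eta^3 .
\]
\end{proposition}

\begin{proof}
Let $a$ be Hermitian with $\tr\rho a=0$ and $\|a\|\le1$. Working in an eigenbasis of $a$ and using $|1+z|\le e^{\re z+|z|^2/2}$, we find
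\[
\Big|1+\sum_{m\ge1}\binom Nmz^m\tr\Theta_ma^{\otimes m}\Big|
=\big|\tr\Gamma_N(1+za)^{\otimes N}\big|\le Ke^{CN|z|^2}.
\]
Cauchy's estimate at $|z|^2=m/N$ gives $|\tr\Theta_ma^{\otimes m}|\le K(Cm/N)^{m/2}$. Adding a scalar to $a$ does not change this trace, so the bound extends to all Hermitian $a$ of norm at most one. Polarization costs a factor $m^m/m!\le e^m$, and expansion in a fixed basis costs a factor $C^m$. This proves \eqref{eq:theta}.

Let $\sigma=\rho^{\otimes k}$, $f_S=\sigma^{-1/2}\Delta_S\sigma^{-1/2}$ and $f=\sum_Sf_S$. The operator $f_S$ acts only on the spins in $S$, and for $|S|=m$,
\begin{equation}\label{eq:fS}
\binom km\|f_S\|^2\le K^2(Ck/N)^m .
\end{equation}
The number $\tr\sigma f_{S_1}f_{S_2}f_{S_3}f_{S_4}$ vanishes if some spin belongs to exactly one of the four sets. Otherwise its modulus is at most $\prod_j\|f_{S_j}\|$. Let $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These variables are centered, and their moments of orders $2$, $3$ and $4$ are at least one. Hence
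\[
\tr\sigma f^4\le\E\Big(\sum_S\|f_S\|\prod_{i\in S}\xi_i\Big)^4 .
\]
By hypercontractivity \cite[Chapters~9--10]{OD}, a multilinear polynomial of degree $m$ in the $\xi_i$ has $L^4$-norm at most $C^m$ times its $L^2$-norm. We apply this to each degree and use \eqref{eq:fS} for $m\ge2$. For $k\le cN$ this gives
\[
(\tr\sigma f^4)^{1/4}\le C\sqrt k\,\|\Theta_1\|_1+K\sum_{m\ge2}(Ck/N)^{m/2}\le C\eta .
\]
By Lemma~\ref{lem:quadratic} and H\"older's inequality, the entropy is at most $C\eta^2$. It differs from $\frac12\|\sum_S\Delta_S\|_\sigma^2$ by at most $C\eta^3$.

The inner product belonging to \eqref{eq:bkm} is $\tr\Delta\,\mathcal J_\sigma^{-1}(\Delta')$, where $\mathcal J_\sigma(B)=\int_0^1\sigma^sB\sigma^{1-s}ds$. As $\sigma$ is a product, $\mathcal J_\sigma^{-1}(\Delta_S)$ acts only on $S$. So $\Delta_T$ is orthogonal to $\Delta_S$ unless $T\subseteq S$, and by symmetry unless $T=S$. Therefore
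\[
\Big\|\sum_S\Delta_S\Big\|_\sigma^2=\sum_{m=1}^k\binom km\|\Theta_m\|_{\rho^{\otimes m}}^2 .
\]
By \eqref{eq:theta}, the terms with $m\ge3$ sum to at most $CK^2(k/N)^3\le C\eta^3$.
\end{proof}

For a polynomial $\mathcal P(\tau)=\tr B\tau^{\otimes j}$ with $B$ Hermitian, let $\mathcal P_N$ be $N$ times the average of $B$ over all ordered $j$-tuples of distinct spins. For example, $\mathcal E_N=\Ham_N$. The mean-field variational principle \cite{FSV,RW} states that
\begin{equation}\label{eq:variational}
\lim_{N\to\infty}\frac1N\log\tr e^{-\mathcal P_N}=-\min_\tau\big(\mathcal P(\tau)+\tr\tau\log\tau\big).
\end{equation}
A product trial state also gives, for every $N$,
\begin{equation}\label{eq:Z-lower}
\tr e^{-\beta\Ham_N}\ge e^{-NF_*}.
\end{equation}
From now on, constants may depend on $d$, $U$, $V$ and $\beta$, and $N$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Fix positive semidefinite matrices $E_1,\dots,E_{d^2}$ that sum to the identity and form a basis of the Hermitian matrices. Let $n=\lfloor N/2\rfloor$, and perform this measurement on each of the last $N-n$ spins. Given the outcomes $y$, the first $n$ spins are in a symmetric state $\Gamma_y$, with one-spin marginal $\rho_y$. We have $\E\Gamma_y=\Gamma_{N,\beta}^{(n)}$. We check the hypotheses of Proposition~\ref{prop:pairs} for $(\Gamma_y,\rho_y)$.

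\emph{Concentration.}
Suppose that the first $n$ spins are measured as well, and let $\hat\nu$ and $\hat\nu'$ be the empirical distributions of the outcomes in the two groups. The $N$ outcomes are exchangeable. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives
$\E\exp(8\delta n|\hat\nu-\hat\nu'|^2)\le C$ for some $\delta>0$. Put
\[
\nu_y=\E[\hat\nu\mid y],\qquad K_y=\E\big[e^{\delta n|\hat\nu-\nu_y|^2}\bigm|y\big].
\]
Since $\hat\nu'$ is a function of $y$, Jensen's inequality gives $K_y\le\E[e^{2\delta n|\hat\nu-\hat\nu'|^2}\mid y]^2$. Hence $\E K_y^2\le C$.

Let $a$ be Hermitian with $\tr\rho_ya=0$. If $\|a\|$ is below a small constant, then $e^a=\sum_je^{\theta_j}E_j$ with $|\theta|\le C\|a\|$, and $\theta\cdot\nu_y\le\log\tr\rho_ye^a\le\|a\|^2$. Thus
\[
\tr\Gamma_y(e^a)^{\otimes n}=\E[e^{n\theta\cdot\hat\nu}\mid y]
\le K_y\,e^{n\theta\cdot\nu_y+n|\theta|^2/(4\delta)}\le K_ye^{C_0n\|a\|^2}.
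\]
For larger $a$ the trivial bound $e^{n\|a\|}$ suffices. So \eqref{eq:subgaussian} holds with $K=K_y$ and with $C_0$ independent of $y$.

\emph{Invertibility.}
The determinant is a polynomial: $\det\tau=\tr P_\wedge\tau^{\otimes d}$, where $P_\wedge$ projects onto the antisymmetric tensors. Let $B$ be the average of $P_\wedge$ over all $d$-subsets of the first $n$ spins. It is a linear combination of permutations, so it commutes with $\Ham_N$. By \eqref{eq:Z-lower},
\[
\tr\Gamma_{N,\beta}e^{-nB}\le e^{NF_*}\tr e^{-\beta\Ham_N-nB}.
\]
Regard the spins $i$ and $n+i$ as one spin of dimension $d^2$. For a state $\tau$ of such a pair, let $\tau_1,\tau_2$ be its marginals and $\bar\tau=(\tau_1+\tau_2)/2$. Up to an operator of bounded norm, and one idle spin if $N$ is odd, $\beta\Ham_N+nB$ is the operator $\mathcal P_n$ for $\mathcal P(\tau)=2\beta\mathcal E(\bar\tau)+\det\tau_1$. Moreover,
\[
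\mathcal P(\tau)+\tr\tau\log\tau=2F(\bar\tau)+\KL(\tau\mid\bar\tau\otimes\bar\tau)+\det\tau_1>2F_* ,
\]
since equality would make $\tau_1=\bar\tau$ a singular minimizer of $F$. Compactness and \eqref{eq:variational} give $\tr\Gamma_{N,\beta}e^{-nB}\le e^{-2c_1n}$ for some $c_1>0$. By the inequalities of Jensen and Markov, $\tr\Gamma_yB\ge c_1$ outside a set of outcomes of probability at most $e^{-c_1n}$.

For $(\Gamma_y,\rho_y)$ we have $\Theta_1=0$. So \eqref{eq:expansion} and \eqref{eq:theta} give $|\tr\Gamma_yB-\det\rho_y|\le CK_y/N$. Since $\E K_y^2\le C$, it follows that
\[
\rho_y\ge\det\rho_y\ge c_1/2
\]
outside a set of probability $O(N^{-2})$.

\emph{Conclusion.}
Let $\tau_y$ be the maximally mixed state on this exceptional set, and let $\tau_y=\rho_y$ otherwise. Joint convexity of relative entropy and Proposition~\ref{prop:pairs} give, for $k\le cN$,
\[
\Dist_k(\Gamma_{N,\beta})\le\E\KL\big(\Gamma_y^{(k)}\mid\tau_y^{\otimes k}\big)
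\le C\frac{k^2}{N^2}\E K_y^2+C\frac{k\log d}{N^2}\le C\frac{k^2}{N^2}.\qedhere
\]
\end{proof}

\section{A unique non-degenerate minimizer}\label{sec:exact}

We now work under the assumptions of Theorem~\ref{thm:exact}. A one-spin matrix $a$ is called centered if $\tr\rho a=0$. Write
\[
\beta V=W+v\otimes1+1\otimes v,\qquad
W=\sum_{\alpha,\gamma}w_{\alpha\gamma}\,a_\alpha\otimes a_\gamma,
\]
with a real symmetric matrix $w$. The Euler--Lagrange equation says that $\log\rho+\beta U+v$ is a scalar. Hence
\begin{equation}\label{eq:L}
\mathcal L:=NF_*-\beta\Ham_N=\log\rho^{\otimes N}-\frac1{N-1}\sum_{i<j}W^{(ij)} .
\end{equation}
By uniqueness and non-degeneracy, there is $c_0>0$ such that, for all states $\tau$,
\begin{equation}\label{eq:coercive}
F(\tau)-F_*=\KL(\tau\mid\rho)+\tfrac12x\cdot wx\ge c_0|x|^2 .
\end{equation}
Put $A_\alpha=N^{-1/2}\sum_ia_\alpha^{(i)}$ and $|A|^2=\sum_\alpha A_\alpha^2$. Then $\mathcal L=\log\rho^{\otimes N}-\frac12A\cdot wA+O(1)$ in operator norm.

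For a state $\Gamma\propto e^M$, we write $\langle B\rangle=\tr\Gamma B$ and use the Duhamel product
\[
(B,B')=\int_0^1\tr\Gamma^sB^*\Gamma^{1-s}B'\,ds .
\]
The map $\ad=[M,\cdot\,]$ is self-adjoint for this product. In an eigenbasis of $M$ one checks that
\begin{equation}\label{eq:duhamel}
\tfrac12\langle B^*B'+B'B^*\rangle=(B,\psi(\ad)B') .
\end{equation}
Since $1\le\psi(\omega)\le1+\omega^2/12$, this contains the inequality of Harris \cite{Harris}: for Hermitian $B$,
\begin{equation}\label{eq:harris}
0\le\langle B^2\rangle-(B,B)\le\tfrac1{12}\big\langle[B,[B,M]]\big\rangle .
\end{equation}

The Hubbard--Stratonovich transformation used in \cite{JLT} is not exact for non-commuting operators. The proof of the next lemma shows that it loses only a constant factor. The treatment of the repulsive part follows the approximating Hamiltonian method \cite{Bog}.

\begin{lemma}\label{lem:partition}
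We have $1\le\tr e^{\mathcal L}\le\tr\exp(\mathcal L+\frac{c_0}2|A|^2)\le C$.
\end{lemma}

\begin{proof}
Only the last inequality needs proof. Choose $\kappa>0$ so that $\mathsf P=w+(\kappa-c_0)1$ is positive definite. For a standard Gaussian vector $g\in\R^r$ and $0\le s\le1$, put
\[
M_s=\log\rho^{\otimes N}-\tfrac12A\cdot\mathsf PA+\tfrac12(1-s)\kappa|A|^2+\sqrt{s\kappa}\,g\cdot A,
\qquad\Xi_s=\tr e^{M_s}.
\]
It suffices to bound $\Xi_0$. Gaussian integration by parts gives
\[
\frac d{ds}\E\,\Xi_s=\frac\kappa2\sum_\alpha\E\Big[\Xi_s\big((A_\alpha,A_\alpha)-\langle A_\alpha^2\rangle\big)\Big],
\]
where the brackets refer to the state $e^{M_s}/\Xi_s$.

A double commutator with $A_\alpha$ multiplies the norm of a one-spin or two-spin operator by $O(1/N)$. Thus $\|[A_\alpha,[A_\alpha,M_s]]\|\le C(1+|g|/\sqrt N)$. Also $|\nabla_g\log\Xi_s|\le C\sqrt N$, so
\[
\E|g|^2\Xi_s=r\,\E\,\Xi_s+\E\,g\cdot\nabla_g\Xi_s\le r\,\E\,\Xi_s+C\sqrt N\,\E|g|\Xi_s .
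\]
By Cauchy--Schwarz, this implies $\E|g|\Xi_s\le C\sqrt N\,\E\,\Xi_s$. Now \eqref{eq:harris} gives $\frac d{ds}\E\,\Xi_s\ge-C\,\E\,\Xi_s$, and therefore $\Xi_0\le C\,\E\,\Xi_1$.

For every $y\in\R^r$ we have the operator inequality $-\frac12A\cdot\mathsf PA\le-y\cdot\mathsf PA+\frac12y\cdot\mathsf Py$. After this replacement the trace factorizes, and the Gibbs variational principle for one spin gives
\[
\log\Xi_1\le\inf_y\sup_\tau\Big[\sqrt N(\sqrt\kappa g-\mathsf Py)\cdot x-N\KL(\tau\mid\rho)+\tfrac12y\cdot\mathsf Py\Big].
\]
The bracket is convex in $y$ and concave in $\tau$, and the set of states is compact. We may thus exchange the infimum and the supremum. Using \eqref{eq:coercive}, we get
\begin{align*}
\log\Xi_1&\le\sup_\tau\Big[\sqrt{N\kappa}\,g\cdot x-N\KL(\tau\mid\rho)-\tfrac N2x\cdot\mathsf Px\Big]\\
&\le\sup_{x\in\R^r}\Big[\sqrt{N\kappa}\,g\cdot x-\tfrac N2(\kappa+c_0)|x|^2\Big]
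=\frac{\kappa|g|^2}{2(\kappa+c_0)} .
\end{align*}
Hence $\E\,\Xi_1\le C$.
\end{proof}

This bound does not imply concentration directly, because the Golden--Thompson inequality has the wrong direction. We bridge the gap with a conserved quantity that is comparable to $|A|^2$.

\begin{lemma}\label{lem:concentration}
The pair $(\Gamma_{N,\beta},\rho)$ satisfies \eqref{eq:subgaussian} with $K$ and $C_0$ independent of $N$.
\end{lemma}

\begin{proof}
If a fixed polynomial $\mathcal P$ is non-negative on all states, then $\mathcal P_N\ge-C$. Indeed, the lowest eigenvalue of $\mathcal P_N$ is attained in a symmetric state. By Theorem~\ref{thm:universal}, the marginals of fixed size of this state are within $O(1/N)$ of mixtures of product states in trace norm.

Choose a real polynomial $q$ with $q(x)\ge x\log x$ on $[0,1]$ and with equality at the distinct eigenvalues $\lambda_j$ of $\rho$. One may interpolate values and first derivatives at the $\lambda_j$ and add a large multiple of $\prod_j(x-\lambda_j)^2$. The polynomial
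\[
\mathcal P(\tau)=\beta\mathcal E(\tau)+\tr q(\tau)-F_*
\]
is at least $F-F_*$ and vanishes at the interior point $\rho$. Thus $c_0|x|^2\le\mathcal P\le C|x|^2$, and $\mathcal K:=\mathcal P_N$ satisfies
\begin{equation}\label{eq:K}
c_0|A|^2-C\le\mathcal K\le C|A|^2+C .
\end{equation}
Since $\tr\tau^j$ is the expectation of a cyclic permutation in $\tau^{\otimes j}$, the operator $\mathcal K-\beta\Ham_N$ is a linear combination of permutations. It commutes with $\Ham_N$ and with every $\sum_ia^{(i)}$. By \eqref{eq:K} and Lemma~\ref{lem:partition}, for small $\delta>0$,
\begin{equation}\label{eq:expK}
\tr\Gamma_{N,\beta}e^{\delta\mathcal K}\le\tr e^{\mathcal L+\delta\mathcal K}\le C .
\end{equation}

We finish with an estimate of Agmon type. Let $\Phi$ be a common unit eigenvector of $\Ham_N$ and $\mathcal K$, with $\mathcal K\Phi=E\Phi$. Let $a$ be Hermitian and centered with $\|a\|\le1$. For $0\le s\le1$, put $G_s=(e^{sa/2})^{\otimes N}$ and $\Phi_s=G_s\Phi/\|G_s\Phi\|$. Then $G_s\mathcal KG_s^{-1}\Phi_s=E\Phi_s$. Expanding each term of $\Ham_N$ shows that
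\[
\big\|\tfrac12(G_s\mathcal KG_s^{-1}+G_s^{-1}\mathcal KG_s)-\mathcal K\big\|\le CN\|a\|^2 .
\]
Hence $\langle\Phi_s,\mathcal K\Phi_s\rangle\le E+CN\|a\|^2$. By Cauchy--Schwarz and \eqref{eq:K},
\begin{align*}
\frac d{ds}\log\|G_s\Phi\|^2=\Big\langle\Phi_s,\sum_ia^{(i)}\Phi_s\Big\rangle
&\le C\sqrt N\|a\|\,\big(E+C+CN\|a\|^2\big)^{1/2}\\
&\le\delta E+C+C_0N\|a\|^2 .
\end{align*}
Integrating over $s$ gives $\langle\Phi,(e^a)^{\otimes N}\Phi\rangle\le Ce^{\delta E+C_0N\|a\|^2}$. We average over a common eigenbasis with the Gibbs weights and use \eqref{eq:expK}. For $\|a\|>1$ the claim is trivial.
\end{proof}

It remains to compute the first two correlation operators of $(\Gamma_{N,\beta},\rho)$.

\begin{lemma}\label{lem:covariance}
We have $\Theta_1=O(1/N)$ and $N\Theta_2\to Q$.
\end{lemma}

\begin{proof}
Expectations and Duhamel products now refer to $\Gamma_{N,\beta}$. Let
\[
\Lambda_0(z)=\log\tr e^{\log\rho+z\cdot a},\qquad\mathsf D_0=\nabla^2\Lambda_0(0).
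\]
Then $\nabla\Lambda_0(0)=0$. By Legendre duality and \eqref{eq:coercive}, $\mathsf F=\mathsf D_0^{-1}+w$.

\emph{The Duhamel covariance.}
We separate the first spin. Let $A'_\alpha=N^{-1/2}\sum_{i\ge2}a_\alpha^{(i)}$ and $\theta_N=\sqrt N/(N-1)$. Then $\mathcal L=\mathcal L_0-\theta_N\,a^{(1)}\cdot wA'$, where $\mathcal L_0$ is the sum of $(\log\rho)^{(1)}$ and an operator on the other spins. For $(z,\lambda,\theta)\in\Cx^r\times\Cx^r\times\Cx$, put
\[
G(z,\lambda,\theta)=\tr\exp\big(\mathcal L_0+z\cdot a^{(1)}+\lambda\cdot A'-\theta\,a^{(1)}\cdot wA'\big).
\]
On the unit polydisc, the Hermitian part of the exponent is at most $\mathcal L+\frac{c_0}2|A|^2+C$. Every matrix satisfies $|\tr e^B|\le\tr e^{\re B}$; see \cite{Bhatia}. By Lemma~\ref{lem:partition}, $G$ is therefore bounded there, uniformly in $N$. Also $G(0,0,\theta_N)\ge1$. So $\log G$ is analytic and uniformly bounded on a fixed smaller polydisc.

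At $\theta=0$ the trace factorizes. Taylor expansion in $\theta$ gives
\[
\log G(z,\lambda,\theta_N)=\Lambda_0(z)+\Lambda(\lambda)-\theta_N\nabla\Lambda_0(z)\cdot w\nabla\Lambda(\lambda)+O(1/N),
\]
where $\Lambda(\lambda)=\log G(0,\lambda,0)$. By Cauchy's estimates, the same error bound holds for derivatives at $z=\lambda=0$.

The first derivatives give
\[
\langle a^{(1)}\rangle=-\theta_N\mathsf D_0w\nabla\Lambda(0)+O(1/N),\qquad
\langle A'\rangle=\nabla\Lambda(0)+O(1/N).
\]
By symmetry, $\theta_N\langle A'\rangle=\langle a^{(1)}\rangle$. Hence $\mathsf D_0\mathsf F\langle a^{(1)}\rangle=O(1/N)$, which proves $\Theta_1=O(1/N)$.

Let $\mathsf D_{\alpha\gamma}=(A_\alpha,A_\gamma)-\langle A_\alpha\rangle\langle A_\gamma\rangle$. Since $A-A'=O(N^{-1/2})$, we have $\mathsf D=\nabla^2\Lambda(0)+o(1)$. By symmetry we may also replace $A_\alpha$ by $\sqrt Na_\alpha^{(1)}$ in the definition of $\mathsf D$, which gives
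\[
\mathsf D=\big(\partial_z\partial_z+\sqrt N\,\partial_z\partial_\lambda\big)\log G\,(0,0,\theta_N)
=\mathsf D_0-\mathsf D_0w\mathsf D+o(1).
\]
Thus $\mathsf D\to\mathsf F^{-1}$. As $\langle A\rangle\to0$, also $(A_\alpha,A_\gamma)\to(\mathsf F^{-1})_{\alpha\gamma}$.

\emph{The equation of motion.}
The matrix $[\log\rho,a_\alpha]$ is centered, and
\[
\int_0^1\tr\rho^s[\log\rho,a_\alpha]\rho^{1-s}a_\gamma\,ds=\mathsf J_{\alpha\gamma}.
\]
It therefore equals $\sum_\gamma(\mathsf J\mathsf D_0^{-1})_{\alpha\gamma}a_\gamma$. For the interaction term in \eqref{eq:L}, write $[a_\alpha,a_\gamma]$ as $\mathsf J_{\alpha\gamma}$ plus a centered matrix. This gives
\[
[\mathcal L,A_\alpha]=\sum_\gamma(\mathsf{JF})_{\alpha\gamma}A_\gamma+R_\alpha ,
\]
where $R_\alpha$ is a sum of finitely many terms $O(N^{-3/2})\sum_{i\ne j}a^{(i)}a'^{(j)}$ with $a$ and $a'$ centered. By Lemma~\ref{lem:concentration} and \eqref{eq:theta}, $\Theta_m=O(N^{-m/2})$ for $m\le4$. Grouping terms by whether they involve two, three or four distinct spins, we find
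\[
(R_\alpha,R_\alpha)\le\tfrac12\langle R_\alpha^*R_\alpha+R_\alpha R_\alpha^*\rangle
\le CN^{-3}\big(N^2+N^3N^{-1}+N^4N^{-2}\big)\le C/N .
\]

Diagonalizing $\mathsf{JF}$ gives a basis of the span of the $A_\alpha$ whose elements $B$ satisfy $\ad B=\omega B+o(1)$ in Duhamel norm, with $\omega$ real. Since $\ad$ is self-adjoint and $\psi$ is Lipschitz, $\psi(\ad)B=\psi(\omega)B+o(1)$. Now \eqref{eq:duhamel} yields
\[
\re\langle A_\alpha A_\gamma\rangle\longrightarrow\big(\psi(\mathsf{JF})\mathsf F^{-1}\big)_{\alpha\gamma}=\Sigma_{\alpha\gamma}.
\]
Finally, $\re\langle A_\alpha A_\gamma\rangle=\re\tr\Gamma_{N,\beta}^{(1)}a_\alpha a_\gamma+(N-1)\tr\Theta_2(a_\alpha\otimes a_\gamma)$. Comparison with \eqref{eq:Q} proves $N\Theta_2\to Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemmas~\ref{lem:concentration} and~\ref{lem:covariance}, Proposition~\ref{prop:pairs} applies with $\eta=O(k/N)$. For $k=1$ it gives $\KL(\Gamma_{N,\beta}^{(1)}\mid\rho)=\frac12\|\Theta_1\|_\rho^2+O(N^{-3})=O(N^{-2})$. For general $k=o(N)$ it then gives the stated expansion.

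The matrix $\Sigma$ determines $\mathsf F$. Indeed, $\mathsf J\Sigma^{-1}=2\tanh(\mathsf{JF}/2)$ determines $\mathsf{JF}$, and then $\mathsf F=\Sigma^{-1}\psi(\mathsf{JF})$. For the non-interacting model with the same $\rho$, we have $\mathsf F=\mathsf D_0^{-1}$ and $\Theta_2=0$, so $Q=0$. Hence $Q=0$ holds only if $w=0$, that is, only if $V$ is non-interacting.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cw-constant}]
Let $\tau=\frac12(1+xX+yY+zZ)$, so that $\mathcal E=-hz-x^2/2$. The minimum of $F$ over the sphere of radius $s$ has derivative $\operatorname{artanh}s-\beta\max(h,s)$ in $s$. For $\mu<h$ this changes sign only at $s=\mu$, and the unique minimizer is $\rho=\frac12(1+\mu Z)$. In the basis $X,Y,Z-\mu$,
\[
\mathsf F=\operatorname{diag}\Big(\frac{\beta(h-\mu)}\mu,\frac{\beta h}\mu,\frac1{1-\mu^2}\Big),
\qquad\mathsf J_{12}=-\mathsf J_{21}=2i\mu,
\]
and the other entries of $\mathsf J$ vanish. So $\mathsf{JF}$ has eigenvalues $0$ and $\pm2\vartheta$, and
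\[
Q=\tfrac14(q_xX\otimes X+q_yY\otimes Y).
\]
The entry of $Q$ between $e_0\otimes e_0$ and $e_1\otimes e_1$ is $(q_x-q_y)/4$, and it has weight $4\beta h/\mu$ in \eqref{eq:bkm}. The entry between $e_0\otimes e_1$ and $e_1\otimes e_0$ is $(q_x+q_y)/4$, with weight $4/(1-\mu^2)$. Each occurs twice, which gives \eqref{eq:cw-constant}.
\end{proof}

\end{document}
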